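# How Well Can Concentration Be Measured? Dimension-Free Limits on Estimating Intrinsic Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concentration function of a distribution gives the least adversarial risk of a classifier with a prescribed error rate. Mahloujifar, Zhang, Mahmoody and Evans (2019) estimate it using regions built from hyperrectangles or balls, and prove convergence in each fixed dimension without a rate. We study how far this guarantee can be strengthened for distributions of bounded density on $[0,1]^n$. Under $\ell_\infty$, accuracy $\delta$ takes $\exp(\Theta(\log^2(1/\delta)))\log n$ samples when $n$ is large. In the worst case, a $\delta$-optimal error region needs $\exp(\Theta(\log^2(1/\delta)))$ coordinates. The number of hyperrectangles can be made independent of $n$, but must be exponential in a power of $1/\delta$. Under $\ell_2$, $n^{(1/2-o(1))n}$ balls are needed even when the density depends on only two coordinates.

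## 1 Introduction

An adversary who may move each input by $\epsilon$ succeeds on the $\epsilon$-expansion of the classifier's error region. If every region of measure $\alpha$ has a large expansion, then every classifier with risk $\alpha$ is vulnerable (Gilmer et al., 2018). Mahloujifar, Zhang, Mahmoody and Evans (2019), cited below as MZME, proposed testing this explanation on data. They minimize the empirical expansion over complements of unions of $T$ hyperrectangles for $\ell_\infty$, and over unions of $T$ balls for $\ell_2$. Under regularity assumptions, their Theorems 3.8 and 3.10 show that with $T^4$ samples the minimum converges to the true value.

Those theorems fix the distribution, and hence the dimension, before $T$ grows. This raises a quantitative question: *how fast can a measurement of concentration converge when the dimension is arbitrarily large?* We study it for bounded densities on the cube, the setting of the impossibility results of Shafahi et al. (2019).

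**Contributions.** Fix the risk level, the perturbation strength and the density bound, and put $D=\log(1/\delta)$. We prove the following worst-case bounds for accuracy $\delta$ (Section 3).

| Metric | Resource | Necessary | Sufficient |
|---|---|---|---|
| $\ell_\infty$ | samples | $e^{cD^2}\log n$ | $e^{CD^2}\log n+e^{CD^4}$ |
| $\ell_\infty$ | coordinates | $e^{cD^2}$ | $e^{CD^2}$ |
| $\ell_\infty$ | hyperrectangles | $\exp(\delta^{-1/(12\epsilon)})$ | $\exp(e^{CD^2})$, or $\exp(\delta^{-C})$ † |
| $\ell_2$ | balls | $(c\sqrt n)^{n-1}$ | $(C\sqrt n)^n$ † |

The bounds marked † lose a factor of two in the perturbation strength. The lower bounds in those rows hold even when this loss is allowed.

The exponent $D^2$ has the same origin in the upper and lower bounds. About $D$ coordinates can be perturbed by the full amount $\epsilon$ at once, and each must then be resolved to about $D$ bits. Section 4 gives an example that attains this, and a transport inequality shows that nothing worse can happen.

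**Related Work.** Prescott, Zhang and Evans (2021) replace the families of MZME by half spaces. They bound the sampling error within that family and prove it optimal for certain Gaussians. They do not bound the modeling error for general distributions.

The closest structural result is due to Austin (2016). He shows that two $\ell_\infty$-separated subsets of the cube are nearly contained in sets that depend on boundedly many coordinates and have a *smaller* separation. He states no quantitative bound for this result. Benjamini et al. (2016) prove junta theorems on grids, with size exponential in the inverse error. For powers of a fixed finite graph, Dinur, Friedgut and Regev (2008) approximate independent sets by juntas. Friedgut and Regev (2018) make those juntas exactly independent through a removal lemma with tower-type bounds.

We follow their plan of combining junta approximation with a removal lemma. Our Theorem 3.4 removes the loss in separation from Austin's statement and gives the number of coordinates up to a constant in the exponent. Junta theorems are already known to yield logarithmic dependence on dimension in learning problems (Eskenazis, Ivanisvili and Streck, 2022). The main point of our sample bound is the dependence on $\delta$.

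Bhagoji et al. (2019) and Pydi and Jog (2020) connect adversarial risk to transport duality. Our transport lemma adapts the Jacobian argument of McCann (1997) to obtain a constrained form of the inequality of Talagrand (1996). Our hyperrectangle example adds a margin to the tribes function of Ben-Or and Linial (1985), which O'Donnell and Wimmer (2007) used for lower bounds on approximation by DNF formulas.

**Notation.** We write $\lambda$ for the uniform measure on the cube, and take inner products and norms of functions with respect to it. For $\mathcal E\subseteq\mathbb R^n$, the expansion $\mathcal E_r$ is the union of the closed balls of radius $r$ centered in $\mathcal E$. Sets are identified with their indicators. The operator $E_J$ averages over the coordinates outside $J$. The collection $\mathcal{CR}(T)$ consists of complements of unions of at most $T$ closed axis-parallel hyperrectangles, and $\mathcal B(T)$ consists of unions of at most $T$ Euclidean balls. Logarithms are natural.

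## 2 Robustness and Accuracy of Measurement

We use the following quantity from MZME.

**Definition 2.1 (Concentration Function).** For a probability measure $\mu$ and a collection $\mathcal G$ of sets,
$$h(\mu,\alpha,\epsilon,\mathcal G)=\inf\{\mu(\mathcal E_\epsilon):\mathcal E\in\mathcal G,\ \mu(\mathcal E)\ge\alpha\}.$$
We omit $\mathcal G$ when it contains all measurable sets.

The intrinsic robustness of classifiers with risk at least $\alpha$ is $1-h(\mu,\alpha,\epsilon)$. Since $h$ can jump as $\alpha$ varies, we allow an error in both the level and the value, as Theorem 3.3 of MZME does.

**Definition 2.2 (Accuracy).** A collection $\mathcal G$ is *$\delta$-accurate* for $\mu$ if
$$h(\mu,\alpha-\delta,\epsilon,\mathcal G)\le h(\mu,\alpha,\epsilon)+\delta.$$
It is *weakly $\delta$-accurate* if this holds with $2\epsilon$ in place of $\epsilon$ on the right. An estimator $\hat h$ is *$\delta$-accurate* for $\mu$ if, with probability at least $2/3$,
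$$h(\mu,\alpha-\delta,\epsilon)-\delta\le\hat h\le h(\mu,\alpha+\delta,\epsilon)+\delta.$$

Throughout, we fix $0<\alpha\le1/4$, $0<\epsilon<1/10$ and $L\ge5$. Let $\mathcal P_n$ be the class of distributions on $[0,1]^n$ with density at most $L$. Positive constants $c,C$ and implicit constants depend only on $\alpha,\epsilon,L$. We assume that $\delta$ is sufficiently small in terms of these three parameters.

## 3 Limits on Measuring Concentration

Both the upper and the lower bounds pass through the problem of separating two sets.

**Definition 3.1 (Separation Error).** For measurable functions $a,b$ from the cube to $[0,1]$, let
$$\operatorname{err}_r(\mathcal E;a,b)=\int_{\mathcal E^c}a\,d\lambda+\int_{\mathcal E_r}b\,d\lambda,\qquad \operatorname{opt}_r(a,b)=\inf_{\mathcal E}\operatorname{err}_r(\mathcal E;a,b).$$
The pair is *$r$-separated* if $\|x-y\|>r$ whenever $a(x)b(y)>0$.

The next lemma embeds any such pair in a concentration problem. It attaches $b$ to a large component in which all small sets expand, so that a good error region has to collect its mass elsewhere.

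**Lemma 3.2 (Embedding).** *Let the metric be $\ell_\infty$ or $\ell_2$, let $a,b:[0,1]^{n-1}\to[0,1]$, and let $\beta\in[\alpha,1/3]$. Let $\mu^{\rm in}$ and $\mu^{\rm out}$ be the distributions of $(t,x)\in[0,1]^n$ with densities proportional to*
$$\mathbf 1[t\le\tfrac15]+a(x)\mathbf 1[\tfrac25\le t\le\tfrac35]\qquad\text{and}\qquad b(x)\mathbf 1[\tfrac25\le t<\tfrac45]+\mathbf 1[t\ge\tfrac45].$$
*Then $\mu=\beta\mu^{\rm in}+(1-\beta)\mu^{\rm out}$ belongs to $\mathcal P_n$ and has the following properties.*

1. *If $(a,b)$ is $r$-separated and $r<1/5$, then $h(\mu,\beta,r)=\beta$.*
2. *Suppose that $\mu(\mathcal E)\ge\beta-\gamma$ and $\mu(\mathcal E_\epsilon)\le\beta+\gamma$, where $\gamma\le1/9$. Then some slice $\mathcal E^t=\{x:(t,x)\in\mathcal E\}$ satisfies $\operatorname{err}_\epsilon(\mathcal E^t;a,b)\le C_0\gamma$, where $C_0$ depends only on $\alpha$ and $\epsilon$.*

All proofs are in Appendix A.

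### 3.1 Special Case of $\ell_\infty$

**Definition 3.3 (Grid Regions).** Choose a set $J$ of at most $k$ coordinates. Cut $[-1,2]^n$ into closed cells at the values $1/q,\dots,(q-1)/q$ in each coordinate of $J$. The collection $\mathcal J(k,q)$ consists of the complements of unions of such cells, over all choices of $J$.

Note that $\mathcal J(k,q)\subseteq\mathcal{CR}(q^k)$. Our first theorem determines how many coordinates a nearly optimal region has to inspect.

**Theorem 3.4 (Coordinates).** *There are $k\le e^{CD^2}$ and $q\le C/\delta$ such that $\mathcal J(k,q)$ is $\delta$-accurate for every $n$ and every $\mu\in\mathcal P_n$.*

*Conversely, for $n\ge e^{CD^2}$, the collection of all sets whose restriction to the cube depends on at most $e^{cD^2}$ coordinates fails to be $\delta$-accurate for some $\mu\in\mathcal P_n$.*

The same quantity governs estimation by arbitrary methods. Let $m^*(n,\delta)$ be the least number of i.i.d. samples with which some estimator is $\delta$-accurate for every $\mu\in\mathcal P_n$.

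**Theorem 3.5 (Samples).** *For all $n\ge2$,*
$$m^*(n,\delta)\le e^{CD^2}\log n+e^{CD^4}.$$
*For $n\ge e^{CD^2}$,*
$$m^*(n,\delta)\ge e^{cD^2}\log n.$$

In particular, no estimator achieves $\operatorname{poly}(1/\delta)\log n$ samples. The upper bound is attained by empirical minimization as in MZME, over a different collection of sets. The next theorem concerns their own collection.

**Theorem 3.6 (Hyperrectangles).** *If $\mathcal{CR}(T)$ is weakly $\delta$-accurate for every $n$ and every $\mu\in\mathcal P_n$, then*
$$\log T\ge\delta^{-1/(12\epsilon)}.$$
*Conversely, $\log T\ge\delta^{-C}$ suffices for weak $\delta$-accuracy, and $\log T\ge e^{CD^2}$ suffices for $\delta$-accuracy.*

**Remark 3.7.** MZME use $T\le m^{1/4}$ hyperrectangles with $m$ samples. For large $m$, the worst-case modeling error of that choice is therefore at least $(\log m)^{-12\epsilon}$, however well the optimization is solved. By comparison, the estimator of Theorem 3.5 has error $\exp(-c\log^{1/4}(m/\log n))$ whenever $m/\log n$ is large.

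The upper bounds rest on a removal theorem. Define $\mathsf Kg(x)=\mathbb E\,g(x')$, where $x'$ is obtained by adding independent noise of density
$$\kappa(s)=\frac2\epsilon\cos^2\Big(\frac{\pi s}\epsilon\Big)\mathbf 1[|s|\le\epsilon/2]$$
to each coordinate of $x$ and reflecting at $0$ and $1$. This is a self-adjoint Markov operator that commutes with every $E_J$. It moves points by at most $\epsilon/2$, so $\langle\mathsf Ka,\mathsf Kb\rangle=0$ for every $\epsilon$-separated pair. The theorem is a quantitative converse.

**Theorem 3.8 (Removal).** *There is an absolute constant $C_1$ such that, in every dimension and for $0<\eta\le1/2$,*
$$\operatorname{opt}_\epsilon(a,b)\ge2\eta\quad\Longrightarrow\quad\langle\mathsf Ka,\mathsf Kb\rangle\ge\exp\big(-C_1\epsilon^{-2}\log^2(1/\eta)\big).$$

### 3.2 Special Case of $\ell_2$

For unions of balls, covering the whole cube is optimal up to a factor $e^{O(n)}$.

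**Theorem 3.9 (Balls).** *For every $n\ge14$ there is $\mu\in\mathcal P_n$, with density depending on two coordinates, for which $\mathcal B(T)$ is not weakly $\delta$-accurate if*
$$T\le\big(\epsilon\sqrt{n-1}/5\big)^{n-1}.$$
*Conversely, $T=\lceil\sqrt n/\epsilon\rceil^n$ gives weak $\delta$-accuracy for every $\mu\in\mathcal P_n$.*

## 4 Constructions

We now describe the three pairs to which Lemma 3.2 is applied.

### 4.1 Constructions for $\ell_\infty$

**Addresses.** Let $d$ be a positive integer with $2^{-d}<\epsilon$. Let $\mathcal I$ be a largest subset of $\{0,\dots,2^d-1\}^d$ with constant coordinate sum. There are at most $d2^d$ possible sums, so $M=|\mathcal I|\ge2^{d^2-2d}$. For $j\in\mathcal I$, define the open cubes
$$P_j=2^{-d-1}\big(j+(0,1)^d\big),\qquad Q_j=P_j+\epsilon(1,\dots,1).$$
The $P_j$ have total volume $V=M2^{-d(d+1)}\ge8^{-d}$.

If $j\ne l$, then $l_i>j_i$ for some $i$. Hence $y_i-x_i>\epsilon$ for all $x\in P_j$ and $y\in Q_l$. Thus an $\epsilon$-perturbation of a point of $P_j$ can reach $Q_j$ but no other $Q_l$. All $2M$ cubes are disjoint.

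Add $N$ further coordinates $z$, and give each address $j$ a coordinate $\theta_j\in[N]$. The sets
$$A_\theta=\bigcup_jP_j\times\{z:z_{\theta_j}\le\tfrac13\},\qquad B_\theta=\bigcup_jQ_j\times\{z:z_{\theta_j}\ge\tfrac23\}$$
are $\epsilon$-separated. Separating them well requires knowing $2^{\Omega(d^2)}$ coordinates, although their volume is as large as $2^{-O(d)}$.

**Tribes with a margin.** Put $s=1/2+2\epsilon<0.7$. For a large integer $w$, take $M=\lfloor s^{-w}/2\rfloor$ blocks of $w$ coordinates, and let $\Omega=[0,1]^w\setminus[0,s]^w$. Let $B=\Omega^M$. Let $A$ consist of the points with one block in $[0,1/2]^w$ and all other blocks in $\Omega$. These sets are $2\epsilon$-separated, and
$$\lambda(B)\ge\tfrac12,\qquad\lambda(A)\ge\tfrac12M2^{-w}\ge\tfrac18e^{-4\epsilon w}.\tag{1}$$

### 4.2 Construction for $\ell_2$

**A slab.** In $[0,1]^{n-1}$, let
$$A=\{x:\tfrac25\le x_1\le\tfrac35\},\qquad B=\{x:x_1\le\tfrac15\text{ or }x_1\ge\tfrac45\}.$$
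These sets are $2\epsilon$-separated. A large ball that meets $A$ expands into $B$, while small balls have negligible volume.

## 5 Conclusion

For bounded densities, the $\ell_\infty$ convergence theorem of MZME has a version in which dimension costs only a logarithmic factor in samples. The coefficient of that logarithm is $\exp(\Theta(\log^2(1/\delta)))$. Their $\ell_2$ family has no dimension-free approximation guarantee.

Two gaps remain. Without the factor of two in the radius, we locate $\log\log T$ only between $\Omega(D)$ and $O(D^2)$. We also do not know whether the additive term in Theorem 3.5 is necessary. The upper bounds make no claim about running time, and they need a density bound that may be very large for images. The lower bounds apply to every class containing $\mathcal P_n$.

## A Proofs of Theorems in Section 3

### A.1 Proof of Lemma 3.2

Both unnormalized densities have integral between $1/5$ and $3/5$, so $\mu$ has density at most $5$. For part 1, take the set where $\mu^{\rm in}$ has positive density. Its $r$-expansion is $\mu^{\rm out}$-null.

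For part 2, we first show that for Lipschitz $u$ and independent $X,X'\sim\mu^{\rm out}$,
$$\mathbb E|u(X)-u(X')|\le C\int\|\nabla u\|_2\,d\mu^{\rm out}.\tag{2}$$
The uniform measure on a box with sides at most $1$ satisfies this inequality with an absolute constant (Bobkov and Houdré, 1997). Let $\upsilon$ be uniform on $[4/5,1]\times[0,1]^{n-1}$.

Obtain $Y$ from $X$ by resampling its first coordinate uniformly in $[4/5,1]$, and obtain $Y'$ from $X'$ in the same way. On the segment from $X$ to $Y$, the density of $\mu^{\rm out}$ is at least its value at $X$. Hence $\mathbb E|u(X)-u(Y)|\le\int|\partial_tu|\,d\mu^{\rm out}$. Also, $\operatorname{law}(Y)\le3\upsilon\le9\mu^{\rm out}$. The triangle inequality along $X,Y,Y',X'$ proves (2).

Apply (2) to $u=\min\{1,\operatorname{dist}(\cdot,\mathcal E)/\epsilon\}$. For either metric, $\|\nabla u\|_2\le\epsilon^{-1}\mathbf 1_{\mathcal E_\epsilon\setminus\mathcal E}$ almost everywhere. The hypotheses give
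$$\mu^{\rm out}(\mathcal E_\epsilon)\le\tfrac23,\qquad\mu^{\rm out}(\mathcal E_\epsilon\setminus\mathcal E)\le3\gamma.$$
The left side of (2) is therefore at least $\frac23\mu^{\rm out}(\mathcal E)$, and the right side is $O(\gamma)$. It follows that $\mu^{\rm out}(\mathcal E_\epsilon)=O(\gamma)$ and
$$\beta\mu^{\rm in}(\mathcal E^c)=\beta-\mu(\mathcal E)+(1-\beta)\mu^{\rm out}(\mathcal E)=O(\gamma).$$
Since $(\mathcal E^t)_\epsilon\subseteq(\mathcal E_\epsilon)^t$, averaging over $t\in[2/5,3/5]$ gives the required slice. ∎

### A.2 Proof of Theorem 3.8

The metric is $\ell_\infty$ from here until Section A.6. An *$r$-matching* of $(a,b)$ is a finite measure on $\{(x,y):\|x-y\|_\infty\le r\}$ whose marginals have densities at most $a$ and $b$. The deficiency form of Strassen's theorem (Strassen, 1965) states that $\operatorname{opt}_r(a,b)$ equals the largest mass of an $r$-matching. Unequal total masses are handled by adding an isolated point.

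The key step is to improve a matching without increasing its radius.

**Lemma A.1 (Constrained Transport).** *Let $\Gamma_0$ be an $r$-matching on the cube with marginal densities at most $1$. There is an $r$-matching $\Gamma$ with the same marginals such that:*

1. *for each $s\in(0,1)$, the image of $\Gamma$ under $(x,y)\mapsto(1-s)x+sy$ has density at most $1$;*
2. $\int\exp(\|x-y\|_2^2/2)\,d\Gamma\le1$.

*Proof.* Assume that $\Gamma_0\ne0$. For $p\ge1$, let $\Gamma_p$ be the optimal coupling of its marginals for the cost
$$H(x-y)=\sum_i\cosh\big(p(x_i-y_i)\big).$$
Its total cost is at most $n\cosh(pr)$. Thus for each $\gamma>0$, the mass it gives to $\{\|x-y\|_\infty\ge r+\gamma\}$ tends to zero as $p\to\infty$. Every weak limit point is therefore an $r$-matching. Both conclusions pass to weak limits, so it suffices to prove them for $\Gamma_p$.

For a strictly convex cost and an absolutely continuous first marginal on the cube, the optimal coupling is induced by a map
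$$Y(x)=x-(\nabla H)^{-1}(\nabla\psi(x)).$$
Here $\psi(x)=\min_y\{H(x-y)-\chi(y)\}$ is a Kantorovich potential, and the minimum is attained at $Y(x)$ (Santambrogio, 2015, Theorem 1.17). Outside a null set, exchanging the targets of two points cannot lower their total cost.

The function $\psi$ is semiconcave. By Alexandrov's theorem it has a Hessian almost everywhere, and $Y$ is approximately differentiable there, with
$$\nabla Y=(\nabla^2H)^{-1}(\nabla^2H-\nabla^2\psi).$$
The second factor is positive semidefinite, because $x$ minimizes $H(\cdot-Y(x))-\psi$. The first factor is positive and *diagonal*. Consequently,
$$W\nabla Y\text{ has nonnegative real eigenvalues for every positive diagonal matrix }W.\tag{3}$$

Let $f\le1$ be the density of the first marginal. Restrict to a set carrying all of its mass on which the statements above hold and $x,Y(x)$ lie in the open cube. We use the area formula for approximately differentiable maps (Ambrosio, Gigli and Savaré, 2008, Section 5.5). It gives $\lambda(F(E))\le\int_E|\det\nabla F|$, with equality when $F$ is injective. In particular,
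$$\int_Ef\le\lambda(Y(E))\le\int_E\det\nabla Y,$$
so $\det\nabla Y\ge f$ almost everywhere.

Let $\omega:(0,1)^2\to(0,1)$ be smooth with positive partial derivatives $\omega_1,\omega_2$. Define $Z_i(x)=\omega(x_i,Y_i(x))$. We claim that $Z$ is injective. Suppose that $Z(x)=Z(x')$, and write $y=Y(x)$ and $y'=Y(x')$. In each coordinate, either $(x_i,y_i)=(x_i',y_i')$ or $(x_i-x_i')(y_i-y_i')<0$. In the second case, exchanging $y$ and $y'$ strictly lowers the cost in that coordinate, by strict convexity. Optimality therefore forces $x=x'$.

For $\omega(x,y)=(1-s)x+sy$, property (3) and the weighted AM–GM inequality give
$$\det\nabla Z\ge(\det\nabla Y)^s\ge f.$$
The area formula proves part 1.

For general $\omega$, we have $\nabla Z=W_1(I+W_1^{-1}W_2\nabla Y)$, where $W_1,W_2$ are the diagonal matrices of partial derivatives. Apply $1+\sigma\ge2\sqrt\sigma$ to the eigenvalues in (3), and use $\sqrt{\det\nabla Y}\ge f$. This gives
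$$\det\nabla Z\ge f\prod_i2\sqrt{\omega_1\omega_2}\,(x_i,Y_i(x)).$$
Now choose $\omega(\Phi(u),\Phi(v))=\Phi((u+v)/2)$, where $\Phi$ is the standard normal distribution function. Then
$$2\sqrt{\omega_1\omega_2}=e^{(u-v)^2/8}\ge e^{(\Phi(u)-\Phi(v))^2/2},$$
since $\Phi$ is $\frac12$-Lipschitz. As $Z$ is injective and takes values in the cube, $\int\det\nabla Z\le1$. This proves part 2. ∎

Part 1 makes the separation error Lipschitz in the radius, uniformly in the dimension.

**Lemma A.2 (Change of Radius).** *For $0<r<R$,*
$$\operatorname{opt}_R(a,b)\le\operatorname{opt}_r(a,b)+(R-r)/R.$$

*Proof.* By inner regularity, it suffices to compare with $\operatorname{err}_r(\mathcal E;a,b)$ for compact $\mathcal E$. From a maximum $R$-matching, discard the pairs with $x\notin\mathcal E$ or $y\in\mathcal E_r$. This removes mass at most $\operatorname{err}_r(\mathcal E;a,b)$.

Apply Lemma A.1 to the remaining matching, whose mass we call $v$. For almost every resulting pair, the point $z=(1-s)x+sy$ satisfies
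$$sR-(R-r)<\operatorname{dist}(z,\mathcal E)\le sR.$$
By part 1, the points of the cube satisfying this condition have volume at least $v$. Each point satisfies it for a set of $s$ of length at most $(R-r)/R$. Integrating over $s\in(0,1)$ gives $v\le(R-r)/R$. ∎

*Proof of Theorem 3.8.* By Lemma A.2, there is a $(1-\eta)\epsilon$-matching $\Gamma$ of mass $v\ge\eta$. Choose it as in Lemma A.1. Jensen's inequality gives
$$\frac1v\int\|x-y\|_2^2\,d\Gamma\le2\log(1/\eta).\tag{4}$$

For $0\le t\le1$, direct integration yields
$$\rho(t):=\int\sqrt{\kappa(s)\kappa(s+\epsilon t)}\,ds=(1-t)\cos\pi t+\frac{\sin\pi t}\pi.$$
This function is positive on $[0,1)$, equals $1-O(t^2)$ near $0$, and is of order $(1-t)^3$ near $1$. Hence $\rho(t)\ge(1-t^2)^{C_2}$ for an absolute constant $C_2$. Concavity of $u\mapsto\log(1-u)$ on $[0,1-\eta]$ then gives
$$\rho(t)\ge\exp\big(-2C_2t^2\log(1/\eta)\big)\qquad(0\le t\le1-\eta).\tag{5}$$

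Let $\mathsf k$ be the symmetric kernel of $\mathsf K$. The marginal bounds and Cauchy–Schwarz give
$$\sqrt{\mathsf Ka(z)\,\mathsf Kb(z)}\ge\int\sqrt{\mathsf k(x,z)\mathsf k(y,z)}\,d\Gamma(x,y).$$
Integrate over $z$. Reflection at the boundary can only increase the integral of the square root of a product of densities, again by Cauchy–Schwarz. Therefore
$$\langle\mathsf Ka,\mathsf Kb\rangle^{1/2}\ge\int\prod_i\rho\big(|x_i-y_i|/\epsilon\big)\,d\Gamma\ge\eta\exp\big(-4C_2\epsilon^{-2}\log^2(1/\eta)\big).$$
The last step uses (4), (5) and Jensen's inequality. Since $\eta\le1/2$, the factor $\eta$ can be absorbed into the exponent. ∎

### A.3 Proof of Theorem 3.4

We need the hypercontractive argument of Friedgut (1998), which Austin (2016) also uses for the heat semigroup.

**Lemma A.3.** *Let $b:[0,1]^n\to[0,1]$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\xi<1$. There is a set $J$ with $|J|\le(\Lambda/\xi)^C$ and $\|\mathsf K(b-E_Jb)\|_2\le\xi$.*

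*Proof.* In one dimension, $\mathsf K$ has eigenfunctions $\cos(\pi jx)$ with eigenvalues $\int\kappa(s)\cos(\pi js)\,ds$. For $j\ge1$, their moduli are at most $\min\{\sigma,C/j\}$, where $\sigma<1$ depends on $\epsilon$. The kernel is bounded, so for mean-zero $u$ and $p'>2$,
$$\|\mathsf Ku\|_{p'}\le\sigma^{2/p'}C^{1-2/p'}\|u\|_2.$$
For a constant $z$ and mean-zero $v$, we have $\|z+v\|_{p'}^2\le z^2+(p'-1)\|v\|_{p'}^2$. This follows by differentiating $t\mapsto\|z+tv\|_{p'}^2$ twice and applying Hölder's inequality.

Thus $\mathsf K$ is a contraction from $L^2$ to $L^{p'}$ when $p'$ is close enough to $2$. By duality and tensorization, $\|\mathsf Kg\|_2\le\|g\|_p$ in every dimension, for some $p<2$ depending only on $\epsilon$.

Put $\Delta_ib=b-E_{[n]\setminus\{i\}}b$. Then $|\Delta_ib|\le1$ and $\sum_i\|\Delta_ib\|_1\le\int\sum_i|\partial_ib|\,d\lambda\le\Lambda$. The set $J=\{i:\|\Delta_ib\|_1>t\}$ has at most $\Lambda/t$ elements. By the Efron–Stein inequality,
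$$\|\mathsf K(b-E_Jb)\|_2^2\le\sum_{i\notin J}\|\mathsf K\Delta_ib\|_2^2\le\sum_{i\notin J}\|\Delta_ib\|_1^{2/p}\le\Lambda t^{2/p-1}.$$
Choose $t$ so that the right side equals $\xi^2$. ∎

**Upper bound.** Set $\eta=\delta/(4L)$ and $\tau=\eta\epsilon$. Define $\xi$ by
$$13\xi^{1/4}=\min\Big\{\eta,\ \exp\big(-C_1\epsilon^{-2}\log^2(1/\eta)\big)\Big\},$$
so that $\log(1/\xi)=O(D^2)$. Call a pair $(a,b)$ *regular* if $b$ is $1/\tau$-Lipschitz and $\langle\mathsf Ka,\mathsf Kb\rangle=0$.

We claim that $\mathcal G$ is $\delta$-accurate, at every level $\alpha$ and for every $\mu\in\mathcal P_n$, if
$$\text{each regular pair has some }\mathcal E\in\mathcal G\text{ with }\operatorname{err}_\epsilon(\mathcal E;a,b)\le3\eta.\tag{6}$$
To see this, let $A$ be any measurable subset of the cube and put $B=[0,1]^n\setminus A_\epsilon$. By Lemma A.2, some subset $F$ of the cube satisfies $\operatorname{err}_{\epsilon+\tau}(F;A,B)\le\eta$. The pair
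$$a=\mathbf 1_F,\qquad b=\min\{1,(\operatorname{dist}(\cdot,F)-\epsilon)_+/\tau\}$$
is regular. It satisfies $\mathbf 1_A\le a+\mathbf 1_{A\setminus F}$ and $\mathbf 1_B\le b+\mathbf 1_{B\cap F_{\epsilon+\tau}}$. The set given by (6) therefore has $\operatorname{err}_\epsilon(\mathcal E;A,B)\le4\eta$. Hence $\mu(\mathcal E)\ge\mu(A)-\delta$ and $\mu(\mathcal E_\epsilon)\le\mu(A_\epsilon)+\delta$, as claimed.

We now verify (6) for grid regions. Given a regular pair, take $J$ from Lemma A.3, so that $|J|\le k=e^{O(D^2)}$. Then
$$\langle\mathsf KE_Ja,\mathsf KE_Jb\rangle=\langle\mathsf Ka,\mathsf K(E_Jb-b)\rangle\le\xi.$$
Apply Theorem 3.8 and then Lemma A.2, both in dimension $|J|$. They give a subset $G$ of the cube, depending only on $J$, with $\operatorname{err}_{\epsilon+\tau}(G;a,b)<3\eta$.

Let $\mathcal E\in\mathcal J(k,q)$ be the complement of the union of the cells disjoint from $G$. Clipping a point to the cube keeps it in its cell and does not increase its distance to any point of the cube. Thus
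$$G\subseteq\mathcal E,\qquad\mathcal E_\epsilon\cap[0,1]^n\subseteq G_{\epsilon+1/q}.\tag{7}$$
Taking $q=\lceil1/\tau\rceil$ proves (6).

**Lower bound.** Use the address construction with the largest $d$ for which $8^{-d}>12C_0\delta$. Then $M=e^{\Theta(D^2)}$. Put $N=n-d-1$ and choose the $\theta_j$ to be distinct. Embed $(A_\theta,B_\theta)$ by Lemma 3.2 with $\beta=\alpha$, so that $h(\mu,\alpha,\epsilon)=\alpha$.

Write $\bar P_j=P_j\times[0,1]^N$ and $\bar Q_j=Q_j\times[0,1]^N$. Translating the address by $\epsilon(1,\dots,1)$ shows that every set $F$ satisfies
$$\lambda(\bar P_j\setminus F)+\lambda(\bar Q_j\cap F_\epsilon)\ge V/M.\tag{8}$$

Suppose that the sets depending on at most $M/2$ coordinates are $\delta$-accurate. Lemma 3.2 gives a slice $F$ with $\operatorname{err}_\epsilon(F;A_\theta,B_\theta)\le2C_0\delta$, and we may intersect $F$ with the cube. For at least $M/2$ addresses $j$, neither $F$ nor its expansion within the cube depends on $z_{\theta_j}$. By (8), each such address contributes at least $V/(3M)$ to the error. The total is at least $V/6>2C_0\delta$, a contradiction. ∎

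### A.4 Proof of Theorem 3.5

**Upper bound.** Keep the parameters of Section A.3. We construct a smaller collection satisfying (6).

For a regular pair, $\mathsf Kb$ is within $2\xi$ of the span of the cosine products that use only coordinates in $J$ and have eigenvalue of modulus at least $\xi$. Such a product has $O(\log(1/\xi))$ nonconstant factors, each of frequency at most $C/\xi$. The span therefore has dimension at most
$$(Ck/\xi)^{C\log(1/\xi)}=e^{O(D^4)}.$$
Take a $\xi$-net of its unit ball for each choice of $J$. This partitions the regular pairs into at most $\exp(k\log(n+1)+e^{O(D^4)})$ classes, within each of which $\|\mathsf K(b-b')\|_2\le6\xi$.

Fix a class, choose a representative with second component $b_0$, and define
$$a^*=\mathbf 1[\mathsf K^2b_0\le\xi^{1/2}],\qquad b^*=\mathbf 1[\mathsf K^2a^*\le\xi^{1/4}].$$
Since $\langle\mathsf Ka^*,\mathsf Kb^*\rangle\le\xi^{1/4}$, Theorem 3.8 gives a set $\mathcal E$ with $\operatorname{err}_\epsilon(\mathcal E;a^*,b^*)<2\eta$.

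Every pair $(a,b)$ in the class satisfies
$$\langle a,\mathsf K^2b_0\rangle\le6\xi,\qquad\langle b,\mathsf K^2a^*\rangle\le\xi^{1/2}+6\xi.$$
Markov's inequality gives $\int a(1-a^*)\le6\xi^{1/2}$ and $\int b(1-b^*)\le7\xi^{1/4}$. Thus $\operatorname{err}_\epsilon(\mathcal E;a,b)\le3\eta$. Choosing one such $\mathcal E$ for each class yields a collection satisfying (6).

Let $\mathcal G$ be this collection constructed for accuracy $\delta/2$, with $\mathbb R^n$ added. Draw $O(\delta^{-2}\log(2|\mathcal G|))$ samples, with empirical measure $\hat\mu$. By Hoeffding's inequality, with probability at least $2/3$, the measures $\hat\mu$ and $\mu$ differ by at most $\delta/2$ on all members of $\mathcal G$ and their expansions. On this event,
$$h(\mu,\alpha-\delta,\epsilon)-\delta\le h(\hat\mu,\alpha,\epsilon,\mathcal G)\le h(\mu,\alpha+\tfrac\delta2,\epsilon,\mathcal G)+\tfrac\delta2\le h(\mu,\alpha+\delta,\epsilon)+\delta.$$

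**Lower bound.** Use the same $d,M,N$ as in Section A.3, and now take $\beta=\alpha+\delta$. Let $\mu_\theta$ be the embedding of $(A_\theta,B_\theta)$. Let $\mu_0$ be the embedding of
$$a=\tfrac13\mathbf 1_{\bigcup_j\bar P_j},\qquad b=\tfrac13\mathbf 1_{\bigcup_j\bar Q_j}.$$
We have $h(\mu_\theta,\alpha+\delta,\epsilon)=\alpha+\delta$ for every $\theta$. By (8), $\operatorname{opt}_\epsilon(a,b)\ge V/3>3C_0\delta$. Lemma 3.2 with $\gamma=3\delta$ then gives $h(\mu_0,\alpha-\delta,\epsilon)\ge\alpha+4\delta$.

An accurate estimate is therefore at most $\alpha+2\delta$ under $\mu_\theta$ and at least $\alpha+3\delta$ under $\mu_0$. So an accurate estimator requires total variation distance at least $1/3$ between $\mu_0^m$ and the mixture $\mathbb E_\theta\mu_\theta^m$, where $\theta$ is uniform in $[N]^{\mathcal I}$.

All these embeddings have the same normalizing constants. The likelihood ratio $R_\theta=d\mu_\theta/d\mu_0$ is

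- $3\cdot\mathbf 1[z_{\theta_j}\le1/3]$ on $[2/5,3/5]\times\bar P_j$;
- $3\cdot\mathbf 1[z_{\theta_j}\ge2/3]$ on $[2/5,4/5)\times\bar Q_j$;
- $1$ elsewhere.

The two regions of each address have total $\mu_0$-mass at most $1/M$, and $z$ is uniform on them. Hence
$$\int R_\theta R_{\theta'}\,d\mu_0\le1+\frac2M\,\big|\{j:\theta_j=\theta'_j\}\big|.$$
For independent $\theta,\theta'$, the number of agreements is $\operatorname{Bin}(M,1/N)$. It follows that
$$1+\chi^2\big(\mathbb E_\theta\mu_\theta^m\,\|\,\mu_0^m\big)\le\Big(1+\frac{e^{2m/M}-1}N\Big)^M\le\exp\Big(\frac{Me^{2m/M}}N\Big).$$
Our assumption on $n$ ensures that $N\ge100M^2$ and $N\ge\sqrt n$. If $m\le(M/4)\log N$, the right side is at most $e^{0.1}$. The total variation distance is then at most $\frac12\sqrt{e^{0.1}-1}<1/3$. Thus $m^*(n,\delta)\ge(M/8)\log n$. ∎

### A.5 Proof of Theorem 3.6

**Lower bound.** Use the tribes construction with the largest $w$ for which $e^{-4\epsilon w}>32C_0\delta$. Embed $(A,B)$ with $\beta=\alpha$. By Lemma 3.2, weak accuracy gives a union $U$ of at most $T$ hyperrectangles with
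$$\operatorname{err}_\epsilon(U^c;A,B)\le2C_0\delta.\tag{9}$$

Let $\nu_0$ and $\nu_1$ be uniform on $\Omega$ and $[0,1/2]^w$. The one-dimensional marginals of $\nu_0$ have density at least $1/4$ on $[0,1]$, and those of $\nu_1$ have density at most $2$. A union bound over coordinates shows that every hyperrectangle $S\subseteq\mathbb R^w$ satisfies
$$\nu_1(S^c)\le8w\,\nu_0(S^c).$$

Let $X$ be uniform on $B$. Obtain $X'$ by replacing a uniformly chosen block of $X$ with a sample from $\nu_1$. Then $X'$ is uniform on $A$. Consider a hyperrectangle $R=R_1\times\dots\times R_M$, written by blocks. Conditional on any value of $X$ in $R$, the probability that $X'\notin R$ is
$$\frac1M\sum_l\nu_1(R_l^c)\le\frac{8w}M\sum_l\nu_0(R_l^c)\le\frac{8w}M\log\frac1{\Pr[X\in R]}.$$

Let $p_i$ be the probability that the $i$-th hyperrectangle of $U$ is the first to contain $X$. Summing over $i$ gives
$$\Pr[X\in U]-\Pr[X'\in U]\le\frac{8w}M\sum_ip_i\log\frac1{p_i}\le\frac{8w\log(T+1)}M.$$
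If $\log(T+1)\le M/(16w)$, then $\Pr[X'\in U]+\Pr[X\notin U]\ge1/2$. By (1), the error in (9) is then at least $e^{-4\epsilon w}/16>2C_0\delta$, a contradiction.

Finally, $M\ge(10/7)^w/4$ and $w=D/(4\epsilon)-O(1)$. Since $\frac14\log(10/7)>1/12$, the stated bound follows for small $\delta$.

**Upper bounds.** The bound for $\delta$-accuracy follows from Theorem 3.4, since $\mathcal J(k,q)\subseteq\mathcal{CR}(q^k)$.

For weak accuracy, let $A$ be a nonempty subset of the cube and put $f=\operatorname{dist}(\cdot,A)$. Apply Lemma A.3 with the noise width $\epsilon$ replaced by $\epsilon/4$, and with $\xi=(\epsilon/12)\sqrt{\delta/L}$. This gives a $1$-Lipschitz function $g=E_Jf$ with $|J|\le\delta^{-C}$.

The noise moves points by at most $\epsilon/8$, so $|f-g|\le\epsilon/4+|\mathsf K(f-g)|$. By Chebyshev's inequality, $|f-g|\le\epsilon/3$ outside an exceptional set of $\mu$-measure at most $\delta$.

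Round $G=\{g\le\epsilon/3\}$ to a grid region $\mathcal E$ as in (7), with $q=\lceil4/\epsilon\rceil$. Outside the exceptional set, every point of $A$ lies in $\mathcal E$, and every point of $\mathcal E_\epsilon$ in the cube satisfies
$$f\le\epsilon/3+\epsilon/3+\epsilon/4+\epsilon<2\epsilon.$$
Thus $\mu(\mathcal E)\ge\mu(A)-\delta$ and $\mu(\mathcal E_\epsilon)\le\mu(A_{2\epsilon})+\delta$. The region uses at most $q^{|J|}$ hyperrectangles. ∎

### A.6 Proof of Theorem 3.9

Embed the slab construction with $\beta=\alpha$. The resulting density depends only on $t$ and $x_1$. By Lemma 3.2, weak accuracy gives a union $F$ of at most $T$ balls in $\mathbb R^{n-1}$ with $\operatorname{err}_\epsilon(F;A,B)\le2C_0\delta<1/10$.

Let $W$ be the union of those balls whose radius is at least $1/\epsilon$. Suppose that $(x_1,y)\in A$ lies in one of them, with radius $r$. Move $x_1$ by any distance $s\le1$ in the direction of the center's first coordinate, choosing either direction if they are equal. The squared distance to the center is then at most
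$$r^2+s^2\le r^2+1\le(r+\epsilon)^2.$$
So $F_\epsilon$ contains $[0,1/5]\times\{y\}$ or $[4/5,1]\times\{y\}$. Integrating over $y$ gives $\lambda(B\cap F_\epsilon)\ge\lambda(A\cap W)$.

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Under the assumed bound on $T$, the remaining balls have total volume at most $(\sqrt{2\pi e}/5)^{n-1}$, which is less than $1/10$ for $n\ge14$. Therefore
$$\operatorname{err}_\epsilon(F;A,B)\ge\lambda(A\setminus F)+\lambda(A\cap W)>\tfrac15-\tfrac1{10},$$
a contradiction.

For the converse, divide the cube into $\lceil\sqrt n/\epsilon\rceil^n$ equal subcubes. Their circumscribed balls have diameter at most $\epsilon$. Given a subset $A$ of the cube, let $\mathcal E$ be the union of those balls that meet $A$. Then $A\subseteq\mathcal E$ and $\mathcal E_\epsilon\subseteq A_{2\epsilon}$, which proves weak accuracy. ∎
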